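\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\epsilon}

\title{On exact regression with adversarial outliers via semidefinite relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this note we study least trimmed squares when the design is an $n\times d$ Gaussian matrix and an adversary corrupts a fraction $\eps$ of the responses. With $n=O(d)$ the coefficients are identifiable for every $\eps<1/2$, but Dwork, McSherry and Talwar (``\textit{The price of privacy and the limits of LP decoding}'', 2007) showed that the $\ell_1$ relaxation is exact only up to $\eps\approx0.239$. We prove that a sequence of semidefinite relaxations gives exact recovery in polynomial time, still with $n=O(d)$, up to an explicit threshold $\eps_2\approx0.312$. These are the first two members of a sequence $\eps_1\le\eps_2\le\cdots$. For $\eps<1/2$ between $\eps_{j-1}$ and $\eps_j$, $j\ge3$, we show that $d^{j/2}$ observations suffice up to logarithmic factors, and that low-degree tests need that many. In particular, no fraction above $\eps_2$ can be handled by such tests at linear sample size.
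\end{abstract}

\section{Two relaxations for regression with outliers}\label{sec:relax}

Suppose that we observe $(x_i,y_i)\in\R^d\times\R$ for $i=1,\dots,n$, and that up to $k=\lfloor\eps n\rfloor$ of the responses are wrong, where $\eps<1/2$. Let $X$ have rows $x_i^T$. Least trimmed squares \cite{Rou} fits a linear function to the best $n-k$ observations,
\begin{equation}\label{LTS}
Q^*:=\min_{\beta\in\R^d}Q(\beta),\qquad Q(\beta):=\min_{|S|=n-k}\frac{1}{\sqrt n}\,\|(y-X\beta)_S\|_2. \tag{$LTS$}
\end{equation}
Throughout, $X$ has i.i.d.\ $N(0,1)$ entries, while $y$ is arbitrary and may depend on $X$. The basic case is $y=X\beta^\circ+e$ with $\|e\|_0\le k$. If $n$ is a large enough multiple of $d$, then $\beta^\circ$ is the only minimizer of (\ref{LTS}), and the difficulty is to compute it. The standard convex relaxation is
\begin{equation}\label{LP}
\min_{\beta\in\R^d}\ \|y-X\beta\|_1. \tag{$LP$}
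\end{equation}

The authors of \cite{CT} proved that (\ref{LP}) recovers $\beta^\circ$ when $\eps$ is a small constant. The authors of \cite{DMT} found its exact threshold, about $0.239$, and this was extended to sparse coefficients in \cite{KP}. Replacing the $\ell_1$ norm by $\ell_p$ moves the threshold towards $1/2$ as $p\to0$ \cite{WXT,KP}, but no efficient method is known for the resulting problem. Hard thresholding \cite{BJK} and filtering \cite{DKS} have been analyzed for small $\eps$. List-decodable regression \cite{KKK,RY} tolerates even a majority of outliers, with a sample size that is a large polynomial in $d$. Branch-and-bound methods \cite{MGM} solve trimmed problems exactly, but are not known to take polynomial time as $d$ grows. To our knowledge it has remained open whether any polynomial-time method passes $0.239$ with $O(d)$ observations, and whether $1/2$ can be approached.

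Our answer is expressed through the following constants. Let $h_l$ be the orthonormal Hermite polynomial of degree $l$, and define
\begin{equation}\label{epsj}
\eps_j:=\inf\big\{\Pr(r\ne g)\ :\ g\sim N(0,1),\ \ \E[h_l(g)\mid r]=0\ \text{ for } l=1,\dots,j\big\},
\end{equation}
where the infimum is over pairs of real random variables $(g,r)$. One should think of $g$ as a clean residual and of $r$ as the observed one. Then $\eps_j$ is the least corruption after which $r$ reveals nothing about the first $j$ moments of $g$.

In section \ref{sec:cert} we show that $\eps_1\approx0.239$, $\eps_2\approx0.312$ and $\eps_{10}>1/2$. In section \ref{sec:main} we prove the main result: below $\eps_j$, exact recovery takes polynomial time with $O(d)$ observations if $j=2$, and with $d^{j/2}\log^{O(1)}d$ observations if $j\ge3$. The same section gives a lower bound with matching exponent for low-degree tests. That bound is evidence of hardness, and is not a proof against all efficient algorithms.

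The constraint in (\ref{epsj}) says that the generative exponent of \cite{DPLB} exceeds $j$; its second-order case appears in \cite{MM}. Moment matching was used for lower bounds in robust regression in \cite{DKS,DKPPS}. Repeatedly extracting directions from moments of the residuals is an idea found in \cite{LL,DIKZ}. The algorithms of \cite{DPLB,MM,LL,DIKZ} assume independent observations, whereas here the responses are chosen after all of $X$ is seen.

We now describe the second relaxation. Fix $j\ge2$. Let $\K$ be the set of linear functionals $L$ on polynomials in $u\in\R^d$ of degree at most $2(j-1)$ such that
\[
L(1)=1,\qquad L(f^2)\ge0,\qquad L\big((\|u\|_2^2-1)f\big)=0,
\]
whenever the degrees allow. This is the usual moment relaxation of the unit sphere, and it contains the evaluation at each unit vector. Given weights $w\in[-1,1]^n$, an order $l\in\{1,\dots,j\}$ and a level $\eta\in(0,1)$, consider
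\begin{equation}\label{SDP}
\min_{L\in\K}\ \|L(u^{\otimes l})\|_F\quad s.t.\quad \frac1n\sum_{i=1}^n w_i\,L\big(h_l(x_i^Tu)\big)\ge\eta. \tag{$SDP$}
\end{equation}
This semidefinite program has size $d^{O(j)}$. For $j=2$ its matrix variable has order $d+1$. Minimizing a norm in order to correlate with every feasible point is a device from \cite{KKK,RY}.

Let $\mu_j$ be the $j$-th absolute moment of $N(0,1)$. We call $X$ \emph{$\delta$-regular} if the following hold.
\begin{itemize}
\item[(R1)] For every unit vector $u$, the empirical law of $x_1^Tu,\dots,x_n^Tu$ is within Kolmogorov distance $\delta$ of $N(0,1)$, and its $j$-th absolute moment is at most $\mu_j+\delta$.
\item[(R2)] The operator norm satisfies $\|X\|\le2\sqrt n$.
\item[(R3)] $\frac1n\sum_i\big|L(h_l(x_i^Tu))\big|\le\|L(u^{\otimes l})\|_F+\delta$ for all $L\in\K$ and $1\le l\le j$.
\end{itemize}
The randomness of $X$ enters the upper bound only through the next lemma, which is proved in the appendix.

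\begin{lemma}\label{lem:regular}
For each $j\ge2$ and $\delta\in(0,1)$ there is a constant $C$ such that, if
\begin{equation}\label{size}
n\ge Cd\quad(j=2),\qquad\qquad n\ge d^{j/2}\log^Cd\quad(j\ge3),
\end{equation}
then $X$ is $\delta$-regular with probability tending to one as $d\to\infty$.
\end{lemma}

Suppose that (\ref{SDP}) is feasible with optimal tensor $T=L(u^{\otimes l})\ne0$. Reshape $T/\|T\|_F$ into a $d\times d^{l-1}$ matrix $M$. The \emph{directions} of the program are the members of an orthonormal eigenbasis of $MM^T$ with eigenvalue at least $\eta^2/8$. Since $MM^T$ has trace one, there are at most $8/\eta^2$ of them. In all other cases the program has no directions.

\begin{proposition}\label{prop:direction}
Let (R3) hold with $\delta\le\eta/2$. If a unit vector $\bar u$ satisfies $\frac1n\sum_iw_ih_l(x_i^T\bar u)\ge\eta$, then some direction $v$ of (\ref{SDP}) has $|v^T\bar u|\ge\eta/3$.
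\end{proposition}
\begin{proof}
Evaluation at $\bar u$ is feasible. The constraint and (R3) give $\|T\|_F\ge\eta/2$. The tensor $T$ has minimum norm in a convex set that contains $\bar u^{\otimes l}$, so $\langle T,\bar u^{\otimes l}\rangle\ge\|T\|_F^2$. Hence $\|M^T\bar u\|_2\ge\eta/2$, that is, $\bar u^TMM^T\bar u\ge\eta^2/4$. Eigenvalues below $\eta^2/8$ contribute at most $\eta^2/8$ to this quadratic form. The others sum to at most one, so some direction has $(v^T\bar u)^2\ge\eta^2/8$.
\end{proof}

\section{Thresholds and their certificates}\label{sec:cert}

We first recall the known result for (\ref{LP}), and then evaluate the constants that play the same role for (\ref{SDP}). Below, $\varphi$ is the standard normal density.

\begin{theorem}[\cite{DMT}]\label{thm:dmt}
Let $\rho^*=\Pr(|g|>\sqrt{2\ln2})\approx0.239$, where $g\sim N(0,1)$. If $\eps<\rho^*$ and $n$ is a large enough multiple of $d$, then with high probability (\ref{LP}) recovers every $\beta^\circ$ from every corruption of $\eps n$ responses. If $\eps>\rho^*$, then with high probability it fails for some corruption.
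\end{theorem}

\begin{theorem}\label{thm:values}
We have $\eps_1=\rho^*$ and $\eps_{10}>1/2$. Further, there are $a\in(0.77,0.78)$, $\tau\in(0,0.01)$ and $t\in(1.02,1.05)$ such that, with $b=1/a$, $c=b-a$ and $J=[c/2-\tau,\,c/2+\tau]$,
\begin{align}
\int_J(1-x^2)\varphi(x)\,dx&=a\varphi(a)-b\varphi(b),\label{E1}\\
\int_Jx\varphi(x)\,dx&=\varphi(a)+\varphi(b)-2\varphi(t),\label{E2}\\
1+c^2/4-\tau^2&=2ct.\label{E3}
\end{align}
For any such solution, $\eps_2=\Pr(|g|\in J)+\Pr(|g|>t)$.
\end{theorem}

Numerically $a\approx0.7748$, $\tau\approx0.0070$, $t\approx1.0339$ and $\eps_2\approx0.3121$. The proof pairs a dual certificate for (\ref{epsj}) with a corruption that attains it, and is deferred to the appendix.

\begin{remark}
The identity $\eps_1=\rho^*$ explains why changing the convex loss in (\ref{LP}) does not help. Let $\beta^\circ$ be a unit vector, and corrupt $g=x^T\beta^\circ$ into a response $y$ with $\E[g\mid y]=0$. Then $\E[x\mid y]=0$. By Jensen's inequality $\E\,\ell(y-x^T\beta)\ge\E\,\ell(y)$ for every convex loss $\ell$ and every $\beta$, so zero minimizes the population risk.
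\end{remark}

The algorithm needs finitely many certificates, and they must tolerate small errors.

\begin{lemma}\label{lem:finite}
Let $\eps<\eps_j$. There are $\eta\in(0,1)$ and a finite set $\Psi$ of piecewise linear functions $\R\to[-1,1]$ with the following property. If the law of $g$ is within Kolmogorov distance $\eta$ of $N(0,1)$, and
\[
\E|g|^j\le\mu_j+\eta,\qquad \Pr(|r-g|>\eta)\le\eps+\eta,
\]
then $\E[\psi(r)h_l(g)]\ge\eta$ for some $\psi\in\Psi$ and some $l\in\{1,\dots,j\}$.
\end{lemma}
\begin{proof}
Take piecewise linear functions $\psi_1,\psi_2,\dots$ with rational data that are dense in the unit ball of $C([-\infty,\infty])$. Suppose that for each $m\ge2$ a pair $(g_m,r_m)$ violates the claim with $\eta=1/m$ and $\Psi=\{\psi_1,\dots,\psi_m\}$. A subsequence converges in law on $\R\times[-\infty,\infty]$ to a pair $(g,r)$ with $g\sim N(0,1)$.

Since $\limsup\E|g_m|^j\le\E|g|^j$, the variables $|g_m|^j$ are uniformly integrable. Therefore $\E[\psi_i(r)h_l(g)]\le0$ for all $i$ and $1\le l\le j$. By density this holds for both signs of every continuous test function, so $\E[h_l(g)\mid r]=0$. For each $\eta'>0$ the event $|r-g|>\eta'$ is open and so has probability at most $\eps$. Thus $\Pr(r\ne g)\le\eps$. Replacing infinite values of $r$ by zero preserves both conclusions, which contradicts $\eps<\eps_j$.
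\end{proof}

\section{Exact recovery for Gaussian designs}\label{sec:main}

Our main theorem holds for all responses at once. Exact recovery is the case $Q^*=0$ of a constant-factor approximation to (\ref{LTS}).

\begin{theorem}\label{thm:main}
Fix $j\ge2$ and $\eps<\min\{\eps_j,1/2\}$. There are a constant $C$ and a deterministic algorithm such that, under (\ref{size}), the following holds with probability tending to one over $X$. For every $y\in\R^n$ and every $N\ge1$, the algorithm runs in time polynomial in $n$ and $N$ and returns $\hat\beta$ with
\begin{equation}\label{approx}
Q(\hat\beta)\le\max\{CQ^*,\ 2^{-N}Q(0)\}.
\end{equation}
If $y=X\beta^\circ+\xi+e$ with $\|e\|_0\le\eps n$, then
\begin{equation}\label{error}
\|\hat\beta-\beta^\circ\|_2\le C\big(\|\xi\|_2+2^{-N}\|y\|_2\big)/\sqrt n.
\end{equation}
If moreover $\xi=0$ and $2^N|e_i|>C\|y\|_2$ for all nonzero $e_i$, then $\hat\beta=\beta^\circ$.
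\end{theorem}

By Theorem \ref{thm:values}, $O(d)$ observations suffice for every $\eps<\eps_2\approx0.312$, and $d^5\log^{O(1)}d$ suffice for every $\eps<1/2$. The constants depend on $\eps$ through Lemma \ref{lem:finite}, and we have not tried to make them practical. Running time counts arithmetic operations. The analysis needs the semidefinite programs and eigenvectors only to constant accuracy, so we treat them as exact.

\subsection{A descent algorithm based on (\ref{SDP})}

Take $\eta$ and $\Psi$ from Lemma \ref{lem:finite}, and set
\[
\kappa=1-2\eps,\quad c_0=\sqrt{\kappa^3/32},\quad \theta=\eta/3,\quad \zeta=\eta^{3/2}/3,\quad \delta=\min\{\eta/2,\kappa/8\}.
\]
By Lemma \ref{lem:regular} we may assume that $X$ is $\delta$-regular. We first check that the trimmed objective measures distance up to constants.

\begin{lemma}\label{lem:distance}
For all $\beta,\beta'$ we have $Q(\beta)\le Q(\beta')+2\|\beta-\beta'\|_2$ and $c_0\|\beta-\beta'\|_2\le Q(\beta)+Q(\beta')$.
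\end{lemma}
\begin{proof}
The first inequality follows from (R2). For the second, the sets that attain $Q(\beta)$ and $Q(\beta')$ share a set $S$ of at least $\kappa n$ indices. For a unit vector $u$, (R1) bounds the fraction of indices with $|x_i^Tu|\le\kappa/4$ by $\kappa/5+2\delta\le\kappa/2$. Hence $\|(Xu)_S\|_2^2\ge(\kappa n/2)(\kappa/4)^2=c_0^2n$. Apply this in the direction of $\beta-\beta'$ and use the triangle inequality on $S$.
\end{proof}

Given a point $\beta$ and a scale $\hat s>0$, solve (\ref{SDP}) for each $\psi\in\Psi$ and each $l\le j$, with weights
\[
w_i=\psi\big((y_i-x_i^T\beta)/\hat s\big).
\]
The \emph{children} of $\beta$ at scale $\hat s$ are the points $\beta\pm\theta\hat sv$, where $v$ ranges over the directions of these programs. Their number is bounded by a constant. Let $\beta^*$ be a minimizer of (\ref{LTS}).

\begin{lemma}\label{lem:step}
Let $s=\|\beta^*-\beta\|_2>0$. If $Q^*\le\zeta s$ and $s\le\hat s\le(1+\zeta)s$, then some child $\beta'$ at scale $\hat s$ has $\|\beta^*-\beta'\|_2^2\le(1-\theta^2/2)s^2$.
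\end{lemma}
\begin{proof}
Put $\bar u=(\beta^*-\beta)/s$, $g=X\bar u$ and $r=(y-X\beta)/\hat s$. Then
\[
r-g=(y-X\beta^*)/\hat s-(1-s/\hat s)\,g.
\]
On the set $S$ that attains $Q^*$, this and (R2) give $\|(r-g)_S\|_2\le3\zeta\sqrt n=\eta^{3/2}\sqrt n$. So at most $(\eps+\eta)n$ indices have $|r_i-g_i|>\eta$. By (R1), Lemma \ref{lem:finite} applies to the empirical law of the pairs $(g_i,r_i)$. It yields $\psi$ and $l$ for which $\bar u$ meets the hypothesis of Proposition \ref{prop:direction}. Thus, for a suitable sign, some direction has $v^T\bar u\ge\theta$, and
\[
\|s\bar u-\theta\hat sv\|_2^2\le s^2-\theta^2(2s\hat s-\hat s^2)\le\big(1-\theta^2(1-\zeta^2)\big)s^2\le(1-\theta^2/2)s^2.\qedhere
\]
\end{proof}

We cannot tell which child has moved closer, because $Q$ gives the distance only up to a constant factor. We therefore keep all children for a bounded number of generations, until the progress is large enough to show in $Q$. With $N_0=\lceil4\theta^{-2}\ln(16/c_0)\rceil$, the algorithm is as follows.
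\begin{enumerate}
\item Set $\beta=0$.
\item Let $q=Q(\beta)$, and return $\beta$ if $q=0$. Form the scales $(q/8)(1+\zeta)^i$, $i=0,1,\dots$, up to the first one that exceeds $2q/c_0$.
\item Build the tree of depth $N_0$ with root $\beta$ in which each node has its children at all these scales. Replace $\beta$ by a node with the smallest value of $Q$.
\item After steps 2 and 3 have been executed $N$ times, return the least squares fit to the $n-k$ observations with the smallest absolute residuals.
\end{enumerate}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Each tree has constant size, which gives the running time. The value of $Q$ never increases, including in step 4.

Suppose that $q\ge8Q^*/\zeta$ in step 2. By Lemma \ref{lem:distance} the root is within $2q/c_0$ of $\beta^*$. Any node at distance $s\in[q/8,2q/c_0]$ has $Q^*\le\zeta s$, and one of the scales lies in $[s,(1+\zeta)s]$, so Lemma \ref{lem:step} applies to it. Since $(1-\theta^2/2)^{N_0/2}\le c_0/16$, some node is within $q/8$ of $\beta^*$. Its objective value is at most $Q^*+q/4\le q/2$. This proves (\ref{approx}).

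For (\ref{error}), combine (\ref{approx}) with Lemma \ref{lem:distance} and the bounds $Q^*\le Q(\beta^\circ)\le\|\xi\|_2/\sqrt n$ and $Q(0)\le\|y\|_2/\sqrt n$.

Finally let $\xi=0$. A point returned in step 2 equals $\beta^\circ$ by Lemma \ref{lem:distance}. Otherwise, before the last fit we have $\|X(\beta-\beta^\circ)\|_\infty\le2^{1-N}\|y\|_2/c_0$. For $C\ge4/c_0$ this is less than half of every nonzero $|e_i|$. The $n-k$ selected observations are then uncorrupted. Their rows have rank $d$ by the proof of Lemma \ref{lem:distance}, so the fit is $\beta^\circ$.
\end{proof}

\subsection{A matching lower bound}

An exact recovery algorithm decides whether $Q^*=0$: one runs it and evaluates $Q$ at the output. We show that above $\eps_{j-1}$ low-degree polynomials cannot make this decision from much fewer than $d^{j/2}$ observations. Once the corruption is chosen, the calculation is the one for single-index models in \cite{DPLB}, which we include for completeness.

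\begin{theorem}\label{thm:lower}
Fix $j\ge3$ and $\eps_{j-1}<\eps<1/2$, and let $n\ge2d$ with $d\to\infty$. There are laws $P_1$ and $P_0$ of $(X,y)$, with $X$ Gaussian under both, such that $P_1(Q^*=0)\to1$ and $P_0(Q^*=0)\to0$. If $n=o\big((d/D)^{j/2}\big)$, then
\[
|\E_1f-\E_0f|\le o(1)\sqrt{\mathrm{Var}_0f}
\]
uniformly over all polynomials $f$ of degree at most $D$ in $X$ whose coefficients are square integrable functions of $y$.
\end{theorem}
\begin{proof}
Take a pair $(g,r)$ that is feasible for $\eps_{j-1}$ and has $\Pr(r\ne g)<\eps$. Under $P_1$, draw $u$ uniformly from the unit sphere, and draw each $y_i$ independently from the law of $r$ given $g=x_i^Tu$. Under $P_0$, draw the $y_i$ from the law of $r$, independently of each other and of $X$.

The law of large numbers gives $P_1(Q(u)=0)\to1$. Since $\Pr(r=0)<1/2$, with high probability $y_S\ne0$ for every set $S$ of size $n-k$. As $n-k>d$, under $P_0$ such a vector lies in the range of $X_S$ with probability zero. This proves the first claim.

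Let $\h_l(x)$ be the symmetric Hermite tensor, defined by $\langle\h_l(x),u^{\otimes l}\rangle=h_l(x^Tu)$ for unit $u$. For symmetric tensors $T,T'$ it satisfies
\begin{equation}\label{hermite}
\E\,\langle\h_l(x),T\rangle\langle\h_{l'}(x),T'\rangle=\begin{cases}\langle T,T'\rangle,&l=l',\\0,&l\ne l'.\end{cases}
\end{equation}
Put $\lambda_l(r)=\E[h_l(g)\mid r]$. Under $P_1$ the vector $y$ is independent of $u$ and has the same law as under $P_0$. Also $\E_1[\h_l(x_i)\mid u,y]=\lambda_l(y_i)u^{\otimes l}$, and the rows are conditionally independent. Expand $f$ in the tensors $\h_{l_1}(x_1)\otimes\dots\otimes\h_{l_n}(x_n)$. The Cauchy--Schwarz inequality gives
\[
|\E_1f-\E_0f|^2\le\mathrm{Var}_0f\cdot\sum_{m=1}^D\E(u^Tu')^m\sum_{l_1+\dots+l_n=m}\ \prod_{i=1}^n\E\lambda_{l_i}(r)^2,
\]
where $u'$ is an independent copy of $u$. We have $\E\lambda_l^2\le1$ for all $l$, and $\lambda_l=0$ for $1\le l<j$. With $z=n^{-1/j}\le1/2$, the inner sum is therefore at most $z^{-m}(1+2z^j)^n\le8n^{m/j}$. Since $0\le\E(u^Tu')^m\le(m/d)^{m/2}$, the double sum is at most $8\sum_{m\ge1}(n^{2/j}D/d)^{m/2}=o(1)$.
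\end{proof}

For $D$ polylogarithmic in $d$, Theorems \ref{thm:main} and \ref{thm:lower} agree up to logarithmic factors at every $\eps\in(\eps_2,1/2)$ other than the finitely many values $\eps_j$. For $n=O(d)$ and $\eps>\eps_2$, tests of degree $o(d^{1/3})$ fail. The bound does not cover algebraic methods such as lattice reduction. It does remain valid if a small further fraction of the responses is replaced by independent noise, since this preserves the constraints in (\ref{epsj}).

\begin{remark}
For sparse coefficients the barrier already appears at $\eps_1$. Let $u$ be uniform among vectors with $s\le\sqrt d$ nonzero entries equal to $\pm s^{-1/2}$. The overlap of two supports has factorial moments at most one, so $\E(u^Tu')^m\le(m/s)^m$. For $\eps>\eps_1$, the calculation above with $j=2$ shows that tests of degree $D$ cannot distinguish $P_1$ from $P_0$ when $n=o(s^2/D^2)$. In this sense the constant $0.239$ of \cite{KP} is optimal at sample size nearly linear in $s$.
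\end{remark}

\begin{thebibliography}{99}

\bibitem{BM} B.~Barak and A.~Moitra. Noisy tensor completion via the sum-of-squares hierarchy. In {\em COLT}, 2016.

\bibitem{BJK} K.~Bhatia, P.~Jain, and P.~Kar. Robust regression via hard thresholding. In {\em NIPS}, 2015.

\bibitem{CT} E.~Cand\`es and T.~Tao. Decoding by linear programming. {\em IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{DPLB} A.~Damian, L.~Pillaud-Vivien, J.~D. Lee, and J.~Bruna. Computational-statistical gaps in Gaussian single-index models. In {\em COLT}, 2024.

\bibitem{PM} V.~de~la Pe\~na and S.~Montgomery-Smith. Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. {\em Ann. Probab.}, 23, 1995.

\bibitem{DIKZ} I.~Diakonikolas, G.~Iakovidis, D.~Kane, and N.~Zarifis. Robust learning of multi-index models via iterative subspace approximation. arXiv preprint, 2025.

\bibitem{DKPPS} I.~Diakonikolas, D.~Kane, A.~Pensia, T.~Pittas, and A.~Stewart. Statistical query lower bounds for list-decodable linear regression. In {\em NeurIPS}, 2021.

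\bibitem{DKS} I.~Diakonikolas, W.~Kong, and A.~Stewart. Efficient algorithms and lower bounds for robust linear regression. In {\em SODA}, 2019.

\bibitem{DMT} C.~Dwork, F.~McSherry, and K.~Talwar. The price of privacy and the limits of LP decoding. In {\em STOC}, 2007.

\bibitem{GM} R.~Ge and T.~Ma. Decomposing overcomplete 3rd order tensors using sum-of-squares algorithms. In {\em APPROX/RANDOM}, 2015.

\bibitem{KKK} S.~Karmalkar, A.~Klivans, and P.~Kothari. List-decodable linear regression. In {\em NeurIPS}, 2019.

\bibitem{KP} S.~Karmalkar and E.~Price. Compressed sensing with adversarial sparse noise via L1 regression. In {\em SOSA}, 2019.

\bibitem{LT} M.~Ledoux and M.~Talagrand. {\em Probability in Banach Spaces}. Springer, 1991.

\bibitem{LL} Y.~Li and Y.~Liang. Learning mixtures of linear regressions with nearly optimal complexity. In {\em COLT}, 2018.

\bibitem{MGM} X.~Meng, A.~G\'omez, and R.~Mazumder. Computation of least trimmed squares: a branch-and-bound framework with hyperplane arrangement enhancements. arXiv:2604.11584, 2026.

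\bibitem{MM} M.~Mondelli and A.~Montanari. Fundamental limits of weak recovery with applications to phase retrieval. {\em Found. Comput. Math.}, 19, 2019.

\bibitem{RY} P.~Raghavendra and M.~Yau. List decodable learning via sum of squares. In {\em SODA}, 2020.

\bibitem{Rou} P.~Rousseeuw. Least median of squares regression. {\em J. Amer. Statist. Assoc.}, 79, 1984.

\bibitem{Tro} J.~Tropp. User-friendly tail bounds for sums of random matrices. {\em Found. Comput. Math.}, 12, 2012.

\bibitem{Ver} R.~Vershynin. {\em High-Dimensional Probability}. Cambridge University Press, 2018.

\bibitem{WXT} M.~Wang, W.~Xu, and A.~Tang. The limits of error correction with $\ell_p$ decoding. In {\em ISIT}, 2010.

\end{thebibliography}

\section*{Appendix}

\textbf{Proof of Theorem \ref{thm:values}.}
\begin{proof}
We use the following observation twice. Let $W$ be an integrable function of $g$, let $\omega>0$, and let $A=\{W<\omega\}$. Since $(1_{r=g}-1_A(g))(W(g)-\omega)\ge0$ pointwise,
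\begin{equation}\label{NP}
\E[1_{r=g}W(g)]\le\E[1_A(g)W(g)]\quad\Longrightarrow\quad\Pr(r=g)\le\Pr(g\in A).
\end{equation}

\emph{The value of $\eps_1$.} Let $t_1=\sqrt{2\ln2}$, so that $\{|g|<t_1\}$ carries half of $\E|g|$. A feasible pair has $\E[\mathrm{sign}(r)g]=0$, and hence $\E[1_{r=g}|g|]\le\frac12\E|g|$. By (\ref{NP}), $\eps_1\ge\rho^*$. Conversely, let $r=g$ when $|g|<t_1$. When $g\le-t_1$, draw $r$ independently from the density proportional to $r\varphi(r)$ on $(0,t_1)$, and proceed symmetrically when $g\ge t_1$. Then $\E[g\mid r]=0$.

\emph{The bound on $\eps_{10}$.} Let $K(r,g)=\sum_{l=0}^5h_l(r)h_l(g)$. For a feasible pair, the law of $g$ given $r$ has ten Gaussian moments, so $\E[K(r,g)^2\mid r]=K(r,r)$. Hence $\Pr(g=r\mid r)K(r,r)\le1$, and $\E[1_{r=g}K(g,g)]\le1$. With $x=g^2$,
\[
120\,K(g,g)=225+225x-150x^2+90x^3-15x^4+x^5.
\]
The derivative in $x$ is $5[(x^2-6x+5)^2+8x^2+20]>0$. Thus $K(g,g)$ is at least $1.875$ everywhere, at least $2.06$ for $|g|\ge1/3$, and at least $2.27$ for $|g|\ge1/2$. Also $\Pr(|g|<1/3)<0.262$ and $\Pr(|g|<1/2)<0.383$. If $\Pr(r=g)\ge0.499$, we would get
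\[
\E[1_{r=g}K(g,g)]\ge1.875\cdot0.499+0.185\cdot0.237+0.21\cdot0.116>1.
\]
Therefore $\eps_{10}\ge0.501$.

\emph{Solvability of (\ref{E1})--(\ref{E3}).} For $a\in[0.77,0.78]$, monotonicity of each term gives
\[
\sqrt{2\pi}\,\big(a\varphi(a)-b\varphi(b)\big)\in[0.008,0.017],\qquad\sqrt{2\pi}\,\big(\varphi(a)+\varphi(b)\big)\in[1.167,1.184].
\]
On $[0.24,0.28]$ we have $\sqrt{2\pi}(1-x^2)\varphi(x)>0.88$. So (\ref{E1}) determines $\tau\in(0,0.01)$, with $J\subset(0.24,0.28)$. Then (\ref{E2}) determines $t\in(1.02,1.05)$. Both depend continuously on $a$. These ranges make $1+c^2/4-\tau^2-2ct$ negative at $a=0.77$ and positive at $a=0.78$, so (\ref{E3}) holds in between.

Fix a solution, and let $A=\{g:|g|<t,\ |g|\notin J\}$. We show that $\eps_2=\Pr(g\notin A)$.

\emph{The dual certificate for $\eps_2$.} Define
\[
F(r,g)=\begin{cases}1-g^2,&|r|<a,\\ c\,\mathrm{sign}(r)\,g,&|r|\ge a,\end{cases}\qquad\quad H(g)=\max\{g^2-1,\ c|g|\}.
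\]
Every feasible pair has $\E F(r,g)=0$, and $F(r,g)+H(g)\ge0$ pointwise. So $W(g):=F(g,g)+H(g)$ satisfies $\E[1_{r=g}W(g)]\le\E H(g)$. Since $b^2-1=cb$,
\[
W(g)=\begin{cases}1-g^2+c|g|,&|g|<a,\\2c|g|,&a\le|g|\le b,\\g^2-1+c|g|,&|g|>b.\end{cases}
\]
By (\ref{E3}), $A=\{W<2ct\}$. Using $(x\varphi)'=(1-x^2)\varphi$ and $\varphi'=-x\varphi$, we find
\[
\tfrac12\big(\E[1_AW]-\E H\big)=\Big[a\varphi(a)-b\varphi(b)-\int_J(1-x^2)\varphi\Big]+c\Big[\varphi(a)+\varphi(b)-2\varphi(t)-\int_Jx\varphi\Big].
\]
Both brackets vanish by (\ref{E1}) and (\ref{E2}). Now (\ref{NP}) gives $\eps_2\ge\Pr(g\notin A)$.

\emph{A corruption that attains the bound.} Put $p(g)=(g,g^2-1)\in\R^2$. Points of $A$, the inliers, receive the label $r=g$. We must assign labels in $A$ to the remaining Gaussian mass, the outliers, so that $\E[p(g)\mid r]=0$. Up to null sets, split the line into three groups:
\begin{center}
\begin{tabular}{l|l|l}
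group&inliers&outliers\\\hline
central&$A\cap(-a,a)$&$|g|>b$\\
positive&$(a,t)$&$(-b,-t)\cup(-J)$\\
negative&$(-t,-a)$&$(t,b)\cup J$
\end{tabular}
\end{center}
The integral of $p\varphi$ over each group is zero. For the central group this follows from symmetry and (\ref{E1}). For the other two, the first coordinate vanishes by (\ref{E2}). Their second coordinates are equal by symmetry, and they sum to zero because $\E(g^2-1)=0$.

We first cancel mass in pairs. Since $p(-1/r)=-p(r)/r^2$, one unit of inlier mass at $r$ is cancelled by giving the label $r$ to $r^2$ units of outlier mass at $-1/r$. Do this as far as possible for every $r\in A$ with $0<|r|<1/t$. Each pair lies within one group. For $r=e^{-x}$, the ratio of available to required outlier mass is
\[
\frac{\varphi(1/r)}{r^4\varphi(r)}=\exp(4x-\sinh2x).
\]
The exponent is concave for $x\ge0$. Checking endpoints shows that the ratio exceeds $1$ for $r\in[0.35,1)$ and exceeds $2$ for $r\in[1/2,2/3]$.

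In each group, let $\nu$ be the remaining inlier measure. We will split the remaining outlier measure as $\nu_1+\nu_2$, so that the vectors $p_i=\int p\,d\nu_i$ are linearly independent and
\begin{equation}\label{cone}
-p(r)=\alpha_1(r)p_1+\alpha_2(r)p_2,\qquad\alpha_1(r),\alpha_2(r)\ge0,
\end{equation}
for $\nu$-almost every $r$. This suffices. Indeed, the group still satisfies $\int p\,d\nu+p_1+p_2=0$, so $\int\alpha_i\,d\nu=1$. Give the points of $\nu_i$ an independent label with law $\alpha_i\,d\nu$. By (\ref{cone}), the integral of $p$ over the points with label in any given set is zero.

In the positive group $\nu$ lives on $[1/t,t)$. Let $\nu_1$ be the remaining mass on $(-b,-t)$ and let $\nu_2$ be the mass on $-J$. Both are nonzero. We have $-p(r)=r^2p(-1/r)$, and $-1/r$ lies between these two sets. For $g<0$ the vector $p(g)$ points into the left half-plane, and its slope $g-1/g$ is strictly increasing. This gives independence and (\ref{cone}). The negative group is symmetric.

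In the central group $\nu$ lives on $|r|<0.35$, where $1-r^2\ge2.5|r|$. Let $\nu_1,\nu_2$ be the remaining mass on $(b,\infty)$ and $(-\infty,-b)$. Then $p_1=(m_1,m_2)$ and $p_2=(-m_1,m_2)$ with $m_1,m_2>0$, so (\ref{cone}) holds if $m_2\le2.5m_1$. The function $2.5g-(g^2-1)$ is nonnegative on $[0,2.8]$ and at least $2$ on $[1.5,2]$. On the latter interval $\nu_1$ has density at least $\varphi/2$. Hence
\[
2.5m_1-m_2\ \ge\ \Pr(1.5\le g\le2)-2.8\,\varphi(2.8)\ >\ 0.044-0.023\ >\ 0.
\]
The resulting pair is feasible and has $\Pr(r\ne g)=\Pr(g\notin A)$.
\end{proof}

\textbf{Proof of Lemma \ref{lem:regular}.}
\begin{proof}
For $n\ge Cd$, property (R2) is the standard bound on the norm of a Gaussian matrix, and the first part of (R1) is the Vapnik--Chervonenkis inequality for half-spaces \cite{Ver}. Since $j\ge2$, Chevet's inequality \cite{LT} gives
\[
\E\max_{\|u\|_2=1}\|Xu\|_j\le(n\mu_j)^{1/j}+\sqrt d.
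\]
The maximum is $1$-Lipschitz in $X$, so it exceeds this bound by more than $\sqrt d$ with probability at most $e^{-d/2}$. The second part of (R1) follows because $n/d^{j/2}$ is large.

For (R3), put $f_L(x)=L(h_l(x^Tu))$. The sphere constraint in $\K$ gives $f_L(x)=\langle\h_l(x),L(u^{\otimes l})\rangle$. By (\ref{hermite}), $\E|f_L(x)|\le\|L(u^{\otimes l})\|_F$. Let $\sigma_i$ be independent random signs. Symmetrization and the contraction principle \cite{LT} give
\begin{equation}\label{rad}
\E\sup_{L\in\K}\Big|\frac1n\sum_i|f_L(x_i)|-\E|f_L(x)|\Big|\le4\,\E\sup_{L\in\K}\Big|\frac1n\sum_i\sigma_if_L(x_i)\Big|\le O(1)\max_{0\le m\le j}\E R_m,
\end{equation}
where
\[
R_m:=\sup_{L\in\K}\Big|\frac1n\sum_i\sigma_iL\big((x_i^Tu)^m\big)\Big|.
\]
As in \cite{BM}, it remains to bound the Rademacher complexity of a moment relaxation. We have $\|L(u)\|_2\le1$, and $L(uu^T)$ is positive semidefinite with trace one. So $\E R_0\le n^{-1/2}$ and $\E R_1\le\sqrt{d/n}$, while $\E R_2\le\E\|\frac1n\sum_i\sigma_ix_ix_i^T\|=O(\sqrt{d/n})$ by the usual covariance bound \cite{Ver}.

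\emph{The case $j=2$.} By (\ref{rad}) and Markov's inequality, for large $C$ the matrices that satisfy (R2), and (R3) with $\delta/2$, have probability at least $1/2$. Let $X$ be such a matrix and let $\|X'-X\|_F\le\delta\sqrt n/10$. For $T=L(uu^T)$,
\[
\frac1n\sum_i\big|x_i'^TTx_i'-x_i^TTx_i\big|\le\frac1n\|X'-X\|_F\,\|X'+X\|\,\|T\|_F\le\delta/2.
\]
For $l=1$ the corresponding change is at most $\delta/10$. Hence $X'$ satisfies (R3). By Gaussian isoperimetry, (R3) has probability at least $1-e^{-\delta^2n/200}$.

\emph{The case $j\ge3$.} Write $Y\lesssim B$ if, for every fixed $C'$, we have $Y\le B\log^{O(1)}n$ with probability at least $1-n^{-C'}$. We claim that
\begin{equation}\label{Rm}
R_m\lesssim\sqrt{d^{m/2}/n},\qquad3\le m\le j.
\end{equation}
Since $R_m\le\max_i\|x_i\|_2^m$, the same bound then holds for $\E R_m$. Under (\ref{size}) the right side of (\ref{rad}) tends to zero, and Markov's inequality gives (R3).

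To prove (\ref{Rm}), expand $s^p=\sum_{l\le p}c_{pl}h_l(s)$, and define the vectors
\[
z_p(x)=(c_{pl}\h_l(x))_{l\le p},\qquad U_p=(u^{\otimes l})_{l\le p}.
\]
Modulo $\|u\|_2^2-1$ we have $(x^Tu)^p=z_p(x)^TU_p$ and $\|U_p\|_2^2=p+1$. Put $Z_{p,i}=z_p(x_i)z_p(x_i)^T$. By (\ref{hermite}), $\|\E Z_{p,i}\|=O(1)$, and Gaussian hypercontractivity gives $\max_i\|Z_{p,i}\|\lesssim d^p$. After truncation at this level, the matrix Chernoff bound \cite{Tro} gives
\begin{equation}\label{chernoff}
\Big\|\sum_iZ_{p,i}\Big\|\lesssim n+d^p.
\end{equation}
Fixed symmetric matrices $A_i$ of order $n^{O(1)}$ satisfy $\|\sum_i\sigma_iA_i\|\lesssim\|\sum_iA_i^2\|^{1/2}$ \cite{Tro}. Therefore, if $d^p\le n$ and $B_i$ are symmetric matrices of such order that are independent of the signs,
\begin{equation}\label{khintchine}
\Big\|\sum_i\sigma_iZ_{p,i}\otimes B_i\Big\|\lesssim\sqrt{nd^p}\,\max_i\|B_i\|.
\end{equation}

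If $m=2p$, then $nR_m\le(p+1)\|\sum_i\sigma_iZ_{p,i}\|$, and (\ref{khintchine}) with $B_i=1$ proves (\ref{Rm}).

If $m=2p+1$, we follow the argument given for $m=3$ in \cite{GM}. Let $V=\sum_i\sigma_i(x_i^Tu)^{2p}x_i$, a vector of polynomials of degree $2p\le j-1$. The Cauchy--Schwarz inequality for $L$ gives $L(u^TV)^2\le L(\|V\|_2^2)$. Separating the diagonal terms of $\|V\|_2^2$, we obtain
\[
n^2R_m^2\le(2p+1)\max_i\|x_i\|_2^2\,\Big\|\sum_iZ_{2p,i}\Big\|+(p+1)^2\Big\|\sum_{i\ne i'}\sigma_i\sigma_{i'}(x_i^Tx_{i'})\,Z_{p,i}\otimes Z_{p,i'}\Big\|.
\]
By (\ref{chernoff}), the first term is $\lesssim dn+d^m\le2nd^{m/2}$. In the second term we may replace $(\sigma_{i'},x_{i'})$ by an independent copy $(\tilde\sigma_{i'},\tilde x_{i'})$; by the decoupling inequality of \cite{PM}, this costs only constant factors in the level and in the tail probability. The decoupled sum is $\sum_i\sigma_iZ_{p,i}\otimes B_i$, where
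\[
B_i=\sum_{i'\ne i}\tilde\sigma_{i'}(x_i^T\tilde x_{i'})\tilde Z_{p,i'}.
\]
Since $\max_{i,i'}|x_i^T\tilde x_{i'}|\lesssim\sqrt d$, one application of (\ref{khintchine}) gives $\max_i\|B_i\|\lesssim\sqrt{nd^{p+1}}$. A second application bounds the whole sum by $nd^{p+1/2}=nd^{m/2}$, up to logarithmic factors. This proves (\ref{Rm}).
\end{proof}

\end{document}
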